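# A Quasi-Polynomial Approximation Scheme for Minimum-Peak-Cost Flows Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak cost of a flow over time measures how much of a reusable resource, such as staff or vehicles, is needed at the busiest moment. Anapolska et al. introduced this objective and showed that temporally repeated flows can be arbitrarily far from optimal. They left the structure and complexity of general optimal flows open. We study the general problem in their model, with fractional flow rates and free storage at nodes.

For every fixed $\varepsilon>0$, we compute a flow within a factor $1+\varepsilon$ of the minimum peak cost in time $N^{O(\log\log T)}$, where $N$ is the input length and $T$ is the time horizon. The algorithm works on all networks and meets the horizon, the demand and the capacities exactly. In polynomial time, it achieves the ratio $O((\log T)^{\eta})$ for every fixed $\eta>0$. On the negative side, no constant ratio is achievable in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. This holds even for maximum flows in series-parallel networks with unit capacities and costs in $\{0,1\}$.

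## 1 Introduction

A hospital that moves beds needs enough porters for the moment at which the most beds are under way. A relief operation needs enough trucks for its busiest hour. Anapolska et al. [2] model such tasks by the *Minimum-Peak-Cost Flow* problem (MPCF). A given demand has to cross a network by a deadline, and the largest weighted amount of flow that is in transit at one time is to be minimised.

MPCF is a linear programme on the time-expanded network. Since the horizon is encoded in binary, this programme has exponential size, and even listing a solution may take exponential time. Anapolska et al. concentrate on temporally repeated flows, which have a simple structure, but they prove that this restriction can increase the peak cost by an unbounded factor. This raises two questions. Does every instance have a nearly optimal solution with a short description? If so, can one find it?

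In this work, we answer both questions positively with quasi-polynomial bounds. We also show that, under a standard complexity assumption, polynomial time does not suffice.

### 1.1 Related work

**Maximum flows and transshipments.** Ford and Fulkerson [9] compute maximum flows over time in polynomial time. Hoppe and Tardos [10] extend this to several terminals and, if storage is allowed, to piecewise constant capacities. Chawla and Sheridan [4] give a recent account of the latter setting.

**Flows over time with costs.** Minimising the total cost is NP-hard [11]. The approximation schemes of Fleischer and Skutella [7, 8] average a flow over time and then work on a coarse time grid, which requires extending the horizon to $(1+\varepsilon)T$. Melkonian [14] bounds the amount of flow present on each single arc, and Dressler and Skutella [6] approximate this model with resource augmentation. Guarantees of this kind give no approximation ratio for a fixed deadline.

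**Peak costs.** The closest work is [2]. It proves that finding the best integral temporally repeated flow is strongly NP-hard. It also gives polynomial algorithms for temporally repeated flows in special cases with unit costs or long horizons. We are not aware of a published approximation scheme or inapproximability result for general fractional flows.

### 1.2 Our contribution

All results concern fractional flows with free storage at nodes. Let $N$ be the input length and $L=\lceil\log_2T\rceil+1$.

Our main result, Theorem 11, is a $(1+\varepsilon)$-approximation for MPCF with running time
$$(N/\varepsilon)^{O(\varepsilon^{-1}\log(L/\varepsilon))}.$$
For $\rho\ge2$, the same method gives a $\rho$-approximation in time $N^{O(1+\log L/\log\rho)}$. No constraint is relaxed. In Section 3 we show that no constant ratio is possible in polynomial time unless $\mathrm{FPT}=\mathrm W[1]$. Under this assumption, every constant ratio greater than one is thus achievable in quasi-polynomial time and none in polynomial time.

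The positive result takes three steps. Section 4 shows that every flow can be averaged over time outside polynomially many time windows, without extending the horizon. Section 5 combines such steps over all time scales and obtains a nearly optimal capacity reservation with few breakpoints. Section 6 gives an algorithm that competes with every reservation with $k$ breakpoints in time polynomial in $k$.

Several tools come from elsewhere. Averaging over time is used in [8], and the lattice structure of flow potentials is classical [15]. The geometric distribution in Section 5 is modelled on low-diameter decompositions [12]. The algorithm adapts Littlestone's Winnow [13]. The Ramsey argument in Section 3 is modelled on lower bounds for privately learning thresholds [1, 3].

## 2 Preliminaries and definitions

### 2.1 Notation and preliminaries

A network consists of a digraph $G=(V,A)$ with $m$ arcs, a source $s$, a sink $t$, capacities $u_a\in\mathbb N$, transit times $\tau_a\in\mathbb N$ and costs $c_a\in\mathbb N_0$. We may assume that no arc enters $s$ or leaves $t$. We write $U=\max_a u_a$, $C=\sum_ac_a\tau_a$, $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$.

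A flow over time with horizon $T\in\mathbb N$ has inflow rates $0\le f_a(\theta)\le u_a$. Flow may wait at nodes, and all of it reaches $t$ by time $T$. Following [2], its cost at time $\theta$ and its peak cost are
$$c(f,\theta)=\sum_{a\in A}c_a\int_{\theta-\tau_a}^{\theta}f_a(\xi)\,d\xi,\qquad c^{\max}(f)=\max_\theta c(f,\theta).$$

Averaging the rates over the unit intervals between integers preserves feasibility, the value and the cost at integer times. It makes the cost linear in between. Hence we only consider such flows. From now on, times are integers, intervals are sets of integers, and $f_a(I)=\sum_{\theta\in I}f_a(\theta)$.

The *time-expanded network* has nodes $(v,\theta)$ for $0\le\theta<T$. An arc $a=(v,v')$ has a copy $(a,\theta)$ from $(v,\theta)$ to $(v',\theta+\tau_a)$ whenever both nodes exist. Let $E$ be the set of these copies. Storage is represented by uncapacitated arcs from $(v,\theta)$ to $(v,\theta+1)$. Flows over time are the static flows from $(s,0)$ to $(t,T-1)$, extended by zero outside $E$.

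We use the following result as a subroutine. The maximum value is found from the transshipment algorithm of [10] by binary search.

**Theorem 1** (Hoppe and Tardos [10]; see also [4, Section 1]). *Consider a network with non-negative integer transit times, unlimited storage, and piecewise constant rational capacities, given by their pieces. A maximum flow over time can be computed in time polynomial in the encoding length.*

**Remark 2.** A minimum cut of the time-expanded network can also be found in polynomial time. The source side of a finite cut has the form $\{(v,\theta):\theta\ge\theta_v\}$. The cut therefore contains the copies of $a=(v,v')$ in the single interval $[\theta_v,\theta_{v'}-\tau_a)$. Source sides of minimum cuts are closed under union. A node $(v,\theta)$ with $v\ne s$ lies in the largest one if and only if an additional arc $(s,v)$ of transit time $\theta$ does not increase the maximum flow value. Binary search thus finds every $\theta_v$.

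### 2.2 Problem statement and properties

**Definition 1** (MPCF). Given a network, a horizon $T$ and a demand $D\in\mathbb N$ not exceeding the maximum flow value, find a flow over time of value $D$ with minimum peak cost. We denote this minimum by $\mathrm{OPT}$.

It is more convenient to work with upper bounds on flows than with the flows themselves.

**Definition 2** (Reservation). A *reservation* $y$ consists of a bounded function $y_a\colon\mathbb Z\to\mathbb R_{\ge0}$ for each arc. It is *feasible* if some flow over time $f$ of value $D$ satisfies $f\le y$. We set
$$c(y,\theta)=\sum_ac_a\,y_a([\theta-\tau_a,\theta)),\qquad c^{\max}(y)=\sup_{\theta\in\mathbb Z}c(y,\theta).$$
A *breakpoint* of $y$ is a time $b$ with $y_a(b-1)\ne y_a(b)$ for some arc $a$.

A reservation may exceed the capacities, but the flow below it may not. Feasible reservations form a convex set. They stay feasible when truncated at $U$ and set to zero outside $[0,T)$. A number $\beta$ also denotes the constant reservation, whose peak cost is $\beta C$.

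**Lemma 3.**

1. *Convolving all $y_a$ with the same non-negative kernel of total mass $\mu$ gives peak cost at most $\mu\,c^{\max}(y)$. In particular, the average $y^{[r]}_a(\theta)=y_a([\theta-r,\theta+r])/(2r+1)$ has peak cost at most $c^{\max}(y)$.*
2. *If $\mathrm{OPT}=0$, an optimal flow can be found in polynomial time. Otherwise, $\mathrm{OPT}\ge1/T$.*

*Proof.* The first statement holds because the cost is linear and commutes with time shifts. For the second, compute a maximum flow over time on the arcs of cost zero. Its value is an integer. If it is less than $D$, every flow of value $D$ sends at least one unit over arcs of positive cost, so $\sum_{\theta=0}^{T-1}c(f,\theta)\ge1$. ∎

In Sections 4 to 6 we assume $\mathrm{OPT}\ge1/T$.

## 3 Complexity of approximating MPCF

**Theorem 4.** *Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within a constant factor. This holds even for series-parallel networks with unit capacities, costs in $\{0,1\}$, and demand equal to the maximum flow value.*

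*Proof.* Fix a ratio $\rho\in\mathbb N$. We reduce from deciding whether a graph $H$ on the vertex set $[n]$ has a clique of size $k\ge2$, which is $\mathrm W[1]$-hard with parameter $k$ [5]. We first define a labelling problem and then turn it into a network.

Let $K=10k\rho$. By Ramsey's theorem, there is a computable number $\ell=\ell(k,\rho)$ such that every colouring of the $3k$-subsets of $[\ell]$ with $2k-1$ colours has a homogeneous set of size $3(k+K)$.

Let $b=2n+1$. Every integer has a unique expansion $z=\sum_{i\ge0}z_ib^i$ with digits $z_i\in\{-n,\dots,n\}$. For a set of positions $S=\{i_1<\dots<i_k\}\subseteq[\ell]$, let $I_S$ be the interval of integers whose digits above position $i_k$ vanish. The *labels* of $S$ are possible reasons why an integer does not encode a clique at these positions:

- A *gap label* is a position $i\notin S$ with $i_1<i<i_k$. It asserts that $z_i\ne0$.
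- A *pair label* is a tuple $(j,x,j',x')$, where $j<j'$ are indices in $[k]$ and $x,x'$ are digits that are not adjacent vertices of $H$. It asserts that $z_{i_j}=x$ and $z_{i_{j'}}=x'$.

A *labelling* $\mu$ gives, for each $S$ and each $z\in I_S$, a probability distribution $\mu_{S,z}$ on the labels of $S$. The assertions need not be true.

A *test* consists of an index $j\in[k]$, a vertex $x\in[n]$, and increasing positions $i_{j'}$ for all $j'\ne j$. It further specifies pairwise disjoint, possibly empty sets $X_i\subseteq[\ell]$, one for each $i\in[\ell]$ with $i_{j-1}<i<i_{j+1}$. Here $i_0=0$ and $i_{k+1}=\infty$. Let $S(i)$ be the set obtained by choosing $i_j=i$. A label of $S(i)$ is *flagged* if it is a gap label in $X_i$, or a pair label that asserts a digit other than $x$ at position $i$. The *load* of the test at $z\in\mathbb Z$ is
$$\sum_i\mu_{S(i),\,z+xb^i}(\text{flagged labels}),$$
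where terms with $z+xb^i\notin I_{S(i)}$ are omitted.

**Claim 1.** If $H$ has no $k$-clique, some labelling has all loads at most $5$.

*Proof.* For each $S$ and $z$, choose the highest true gap label. If there is none, choose a true pair label, which exists as $H$ has no $k$-clique.

Fix a test and an integer $z$. Let $h$ be the highest position below $i_{j+1}$ with $z_h\neq0$, or $h=-\infty$ if there is none. The terms with $i\in\{h-1,h\}$ contribute at most $2$.

For $i>h$, adding $xb^i$ just writes the digit $x$ at position $i$, so the chosen label is not a flagged pair label. If it is a gap label, it is the highest position outside $\{i_{j'}:j'\ne j\}$ at which $z$ has a nonzero digit. This position does not depend on $i$, and the sets $X_i$ are disjoint. These terms contribute at most $1$.

For $i\le h-2$, let $z'$ be the integer formed by the digits of $z$ at positions $h-1$ and higher. Adding $xb^i$ replaces $z'$ by $z'$ or $z'+1$. Since $z_h\ne0$, the distance from $z'$ to any multiple of $b^2$ is at least $2$. So the sum has a nonzero digit at position $h-1$ or $h$, and neither position belongs to $S(i)$. Unless the term is omitted, its label is therefore a gap label, determined by which of the two values occurs. These terms contribute at most $2$. ∎

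**Claim 2.** If $H$ has a $k$-clique, every labelling has a load greater than $5\rho$.

*Proof.* Let $x_1,\dots,x_k$ be the clique. For a set $S$, draw a label from $\mu_{S,z}$ with $z=\sum_jx_jb^{i_j}$. Its assertion is false. Let $\Pi_S\in[i_1,i_k]$ be the lowest position about which it makes a false assertion.

Consider a $3k$-subset $\{l_1<i_1<h_1<\dots<l_k<i_k<h_k\}$ of $[\ell]$, and let $S=\{i_1,\dots,i_k\}$. The $2k-1$ intervals $(l_j,h_j)$ and $[h_j,l_{j+1}]$ cover $[i_1,i_k]$. One of them contains $\Pi_S$ with probability greater than $1/(2k)$. Colour the subset by the type and index of such an interval, and take a homogeneous set of size $3(k+K)$.

Its colour cannot be an interval $[h_j,l_{j+1}]$. Otherwise we could fix $S$ and choose $2k$ disjoint intervals of this kind, with total probability greater than one.

So the colour is an interval $(l_j,h_j)$. Fix all other triples, and choose $K$ triples $(l,i,h)$ with disjoint ranges for the $j$-th place, all within the homogeneous set. Consider the test with $x=x_j$, with $X_i=(l,h)$ for these triples, and with all other $X_i$ empty. If $\Pi_{S(i)}\in X_i$, then the drawn label is flagged. Hence the load at $z=\sum_{j'\ne j}x_{j'}b^{i_{j'}}$ exceeds $K/(2k)=5\rho$. ∎

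We now build the network. Number the tests $1,\dots,\nu$, and set $Q=b^{\ell+1}$ and $T=4(\nu+1)Q$. For each $S$ there is a branch with arcs $(s,v_S)$ and $(v'_S,t)$ of transit time one, and one $v_S$-$v'_S$ path for each label of $S$. All capacities are one, and every $s$-$t$ path of the branch has transit time $T-|I_S|$.

If test number $e$ flags a label of $S=S(i)$, the path of this label contains an arc of transit time one and cost one. This arc begins at distance
$$4eQ+\min I_S-xb^i\in\big((4e-1)Q,\,4eQ\big)$$
from $s$. Arcs of cost zero fill the rest of each path. The network is series-parallel, and we set $D=\sum_S|I_S|$, its maximum flow value.

A flow of value $D$ saturates the first and the last arc of each branch in all $|I_S|$ usable time steps. Hence no flow waits. For $z'\in I_S$, the unit that departs in step $z'-\min I_S$ is split among the label paths according to some distribution $\mu_{S,z'}$. Flows of value $D$ thus correspond exactly to labellings.

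This unit reaches the arcs of test $e$ in step $4eQ+z$, where $z=z'-xb^i$ and $|z|<Q$. Therefore the cost at time $4eQ+z+1$ is the load of test $e$ at $z$, and the cost is zero at all other integer times.

By the claims, $\mathrm{OPT}\le5$ if $H$ has no $k$-clique, and $\mathrm{OPT}>5\rho$ otherwise. The construction takes time $g(k)\,n^{O(1)}$ for a computable function $g$. A polynomial-time $\rho$-approximation would thus imply $\mathrm{FPT}=\mathrm W[1]$. ∎

## 4 Smoothing within the time horizon

Averaging a flow over time does not increase its peak cost, but it pushes flow beyond the horizon. We show that this can be avoided by weakening the averaging in a few places.

**Definition 3** (Diffusion). Let $\sigma\in\mathbb N$. A *$\sigma$-window* is an interval $[j\sigma,(j+1)\sigma)$ with $j\in\mathbb Z$. A *$\sigma$-diffusion* $M$ consists of one symmetric, non-negative matrix $M_a$ for each arc, indexed by $\mathbb Z\times\mathbb Z$ and with row sums one. Its off-diagonal entries are at most $1/(2\sigma)$, and $M_a(\theta,\theta')=0$ for $|\theta-\theta'|>\sigma$. It acts on reservations by $(My)_a=M_ay_a$. It *respects a wall* $b\in\mathbb Z$ if $M_a(\theta,\theta')=0$ whenever $\theta<b\le\theta'$.

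We omit the arc index from inequalities that hold on every arc. A diffusion preserves mass, moves it by at most $\sigma$, and satisfies
$$(My)(\theta)\le M(\theta,\theta)\,y(\theta)+\frac{y([\theta-\sigma,\theta+\sigma])}{2\sigma}.\tag{1}$$

**Lemma 5** (Smoothing). *For $\delta,\beta\in(0,1]$ there is a number $\Lambda$, polynomial in $N$, $1/\delta$ and $\log(1/\beta)$, with the following property. For every feasible reservation $y$, every $\sigma\in\mathbb N$ and every finite set $W$ of walls, there is a $\sigma$-diffusion $M$ respecting $W$ such that*

1. *$(1+\delta)My+\beta$ is feasible, and*
2. *$M_a(\theta,\theta)\le\delta$ for all $a$ and all $\theta$ outside at most $\Lambda(|W|+1)$ exceptional $\sigma$-windows.*

*Proof.* Let $h\le y$ be a flow of value $D$. It suffices to treat $h$ in place of $y$. For prices $w\ge0$ on $E$, extended by zero, let $\Phi(w)$ be the minimum of $\langle w,f\rangle=\sum_{a,\theta}w_a(\theta)f_a(\theta)$ over all flows $f$ of value $D$. Set $\bar w=\lceil2|E|U/\beta\rceil$. We first prove a dual version of the lemma.

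**Claim.** There is a number $\Lambda_0$, polynomial in the same parameters, such that for all integral prices $0\le w\le\bar w$, some $\sigma$-diffusion $M$ respects $W$, has zero diagonal outside at most $\Lambda_0(|W|+1)$ windows, and satisfies $\Phi(w)\le(1+\delta)\langle w,Mh\rangle$.

*Proof.* A *potential of height $P$* consists of non-increasing functions $p_v\colon\mathbb Z\to[0,P]$ that equal $P$ for $\theta<0$ and $0$ for $\theta\ge T$, with $p_s(0)=0$ and $p_t(T-1)=P$. For $a=(v,v')$ define
$$\Delta p_a(\theta)=p_{v'}(\theta+\tau_a)-p_v(\theta),\qquad \mathcal V(p,w)=PD-\sum_{a\in A}\sum_{\theta\in\mathbb Z}u_a\big(\Delta p_a(\theta)-w_a(\theta)\big)^+.$$
Outside $E$ we have $\Delta p\le0$, so only $E$ contributes to the sum, for any non-negative prices.

Every flow $f$ of value $D$ satisfies $\langle\Delta p,f\rangle\ge PD$. This gives weak duality, $\langle w,f\rangle\ge\mathcal V(p,w)$. Equality holds exactly under complementary slackness: $f=u$ where $\Delta p>w$, $f=0$ where $\Delta p<w$, and no flow is stored where $p_v$ drops.

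Let $f^*$ attain $\Phi(w)$. Shortest paths in its residual network give integral optimal node potentials that differ by at most $|V|T\bar w$. Normalise them to zero at $(s,0)$, and let $P$ be the value at $(t,T-1)$. Then $P\ge0$, since $PD\ge\Phi(w)$. Truncation to $[0,P]$ does not decrease the dual objective. We obtain an integral potential $p$ of height $P\le|V|T\bar w$ with $\mathcal V(p,w)=\Phi(w)$.

*Step 1: distorting the potential.* Let $F$ consist of $0$, $P$, and the values $p_v(b)$ and $p_{v'}(b+\tau_a)$ for all $a=(v,v')$ and $b\in W$. Define
$$\psi(x)=x+\tfrac\delta2\operatorname{dist}(x,F).$$
The map $\psi$ is increasing and fixes $F$, so $p'=\psi\circ p$ is a potential of height $P$. We have $\Delta p'_a(\theta)=r_a(\theta)\Delta p_a(\theta)$ with factors $r_a(\theta)\in[1-\frac\delta2,1+\frac\delta2]$. Put $w'_a(\theta)=r_a(\theta)w_a(\theta)$. Then $f^*$ and $p'$ satisfy complementary slackness for $w'$, and hence
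$$\mathcal V(p',w')=\langle w',f^*\rangle\ge(1-\tfrac\delta2)\Phi(w).\tag{2}$$

*Step 2: uncrossing with a time shift.* For $\xi\in[\sigma]$ define
$$p^\uparrow_v(\theta)=\max\{p_v(\theta),p'_v(\theta+\xi)\},\qquad p^\downarrow_v(\theta+\xi)=\min\{p_v(\theta),p'_v(\theta+\xi)\}.$$
Both are potentials of height $P$ for the original horizon. On every arc,
$$\Delta p^\uparrow(\theta)+\Delta p^\downarrow(\theta+\xi)=\Delta p(\theta)+\Delta p'(\theta+\xi),$$
and $\Delta p^\uparrow(\theta)$ lies between the two terms on the right. So there is $\kappa=\kappa^\xi_a(\theta)\in[0,1]$ with
$$\begin{aligned}\Delta p^\uparrow(\theta)&=(1-\kappa)\Delta p(\theta)+\kappa\,\Delta p'(\theta+\xi),\\ \Delta p^\downarrow(\theta+\xi)&=\kappa\,\Delta p(\theta)+(1-\kappa)\Delta p'(\theta+\xi).\end{aligned}$$

The choice $\kappa=0$ is valid if $p$ attains the maximum at both ends of the arc, and $\kappa=1$ is valid if $p'$ does. If $\theta<b\le\theta+\xi$ for a wall $b$, then
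$$p'_v(\theta+\xi)\le\psi(p_v(b))=p_v(b)\le p_v(\theta),$$
and likewise at the head. In this case we take $\kappa=0$. Otherwise we take $\kappa=1$ whenever it is valid.

Define $w^\uparrow(\theta)$ and $w^\downarrow(\theta+\xi)$ as the same convex combinations of $w(\theta)$ and $w'(\theta+\xi)$. The function $x\mapsto x^+$ is convex, and the capacities do not depend on time. With weak duality and (2), this gives
$$\begin{aligned}\langle w^\uparrow+w^\downarrow,h\rangle&\ge\mathcal V(p^\uparrow,w^\uparrow)+\mathcal V(p^\downarrow,w^\downarrow)\\&\ge\mathcal V(p,w)+\mathcal V(p',w')\ge(2-\tfrac\delta2)\Phi(w).\end{aligned}$$
Since $w'\le(1+\frac\delta2)w$, the left-hand side is at most
$$(1+\tfrac\delta2)\sum_{a,\theta}w_a(\theta)\Big[2h_a(\theta)+\kappa_a^\xi(\theta)\big(h_a(\theta+\xi)-h_a(\theta)\big)+\kappa_a^\xi(\theta-\xi)\big(h_a(\theta-\xi)-h_a(\theta)\big)\Big].$$
Let $M$ be the diffusion with entries $M_a(\theta,\theta+\xi)=\kappa^\xi_a(\theta)/(2\sigma)$. It respects $W$. Averaging over $\xi$ yields $(2-\frac\delta2)\Phi(w)\le(2+\delta)\langle w,Mh\rangle$. As $\delta\le1$, the claimed inequality follows.

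*Step 3: counting windows.* Partition the integers in $[0,P]$ into intervals, called *bands*. Each point of $F$ is a band. The other integers are grouped by their nearest point of $F$, the side on which they lie, and the value $\lfloor\log_{1+\delta/2}\operatorname{dist}(x,F)\rfloor$. There are $O(|F|\log(P+2)/\delta)$ bands, and $\psi(x)\ge x'$ whenever $x$ and $x'$ share a band.

Suppose that $[\theta-\sigma,\theta+\sigma]$ contains no wall, that $p_v$ stays in one band on this interval, and that $p_{v'}$ stays in one band on its translate by $\tau_a$. Then all coefficients $\kappa$ in row $\theta$ of $M_a$ equal one, so $M_a(\theta,\theta)=0$. By monotonicity, each $p_v$ enters each band at most once. Each wall and each change of band affects $O(1)$ windows per arc concerned. Since $|F|\le2m|W|+2$, we can take $\Lambda_0=O(m^2\log(|V|T\bar w)/\delta)$. ∎

To deduce the lemma, let $\mathcal M$ be the set of $\sigma$-diffusions that respect $W$ and satisfy
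$$\sum_{\sigma\text{-windows }I}\ \max_{a\in A,\ \theta\in I}M_a(\theta,\theta)\le\Lambda_0(|W|+1).$$
This set is convex and contains the diffusions of the claim. All its members have property 2 with $\Lambda=\Lambda_0/\delta$.

Suppose that $(1+\delta)Mh+\beta$ is infeasible for every $M\in\mathcal M$. Consider the vectors $f-(1+\delta)Mh$, restricted to $E$, where $f$ is a flow of value $D$ and $M\in\mathcal M$. They form a convex set disjoint from $\{z\in\mathbb R^E:z\le\beta\}$. A separating hyperplane gives a nonzero $w\ge0$ with
$$\langle w,f\rangle\ge(1+\delta)\langle w,Mh\rangle+\beta\|w\|_1\quad\text{for all such } f\text{ and }M.$$
Scale $w$ so that its largest entry is $\bar w$. Rounding $w$ down decreases $\langle w,f\rangle$ by at most $|E|U<\beta\bar w$. Hence $\Phi(\lfloor w\rfloor)>(1+\delta)\langle\lfloor w\rfloor,Mh\rangle$ for all $M\in\mathcal M$, which contradicts the claim. ∎

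**Remark 6.** The lemma can be iterated. Suppose that $(1+\delta)^{i-1}(y+(i-1)\beta)$ is feasible, and let $M$ be the diffusion that the lemma provides for this reservation. Since $M$ fixes constants, $(1+\delta)^i(My+i\beta)$ is feasible.

## 5 Reservations with few breakpoints

This section proves the structural result behind the algorithm.

**Theorem 7.** *Let $\alpha>1$, $\varepsilon\in(0,1]$ and $R=\lceil\log_\alpha(L/\varepsilon)\rceil$. There is a feasible reservation with $(N/\varepsilon)^{O(R)}$ breakpoints and peak cost at most $\alpha^6(1+\varepsilon)^6\,\mathrm{OPT}$.*

We proceed in two steps. Lemma 8 produces a part with few breakpoints and a remainder of very small peak cost. Lemma 9 simplifies the remainder, and may lose a polynomial factor in doing so.

### 5.1 Smoothing without raising the peak

If two arcs are averaged differently at the same time, their loads may pile up. We therefore surround the exceptional windows by nested zones and choose at random the zone in which smoothing is suppressed. Any given time is unlikely to lie in the transition layer, compared with lying outside it. This keeps the losses from accumulating over the scales.

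**Lemma 8.** *Let $\alpha,\varepsilon,R$ be as in Theorem 7 and $\gamma=\alpha^3(1+\varepsilon)$. Let $\beta\in(0,1]$, and let $1/\delta\ge2L$ be an integer. There are reservations $x$ and $r$ such that $(1+\delta)^L(x+r+L\beta)$ is feasible,*
$$c^{\max}(x)\le\gamma^2\,\mathrm{OPT},\qquad c^{\max}(r)\le17\delta L\gamma^2\,\mathrm{OPT},$$
*and $x$ has at most $\operatorname{poly}(N,1/\delta,\log(1/\beta))^{R+1}$ breakpoints.*

*Proof.* Let $f$ be an optimal flow and $\sigma_i=\delta^{-i}$. Let $q(j)=0$ for $j<0$ and $q(j)=\min\{1,\alpha^{j-R}\}$ for $j\ge0$. Then $\pi_j=q(j)-q(j-1)$ is a probability distribution on $\{0,\dots,R\}$.

*Step 1: construction.* Starting with $y^0=f$, we construct $y^1,\dots,y^L$ such that $(1+\delta)^i(y^i+i\beta)$ is feasible. In round $i$ we define zones $\emptyset=Z_{i,0}\subseteq\dots\subseteq Z_{i,R+1}$, each a union of $\sigma_i$-windows.

For $j=0,\dots,R$, place walls at both ends of every $\sigma_{i-1}$-window in $Z_{i,j}$. Apply Lemma 5 to $y^{i-1}$ as in Remark 6, obtaining a $\sigma_i$-diffusion $M^{i,j}$. Let $Z_{i,j+1}$ consist of its exceptional windows and all windows within distance $4\sigma_i$ of
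$$Z_{i,j}+\big(\{0\}\cup\{\pm\tau_a:a\in A\}\big).$$
Finally, set $y^i=\sum_j\pi_jM^{i,j}y^{i-1}$. Feasibility is maintained by convexity.

If $Z_{i,j}$ has $z$ windows, then $Z_{i,j+1}$ has at most $\Lambda(2z/\delta+1)+O(mz)$. Hence $Z_{i,R+1}$ has at most $O(\Lambda/\delta+m)^{R+1}$ windows.

Let the *depth* $j_i(\theta)$ be the least $j$ with $\theta\in Z_{i,j}$, or $R+2$ if there is none. By construction,
$$|j_i(\theta)-j_i(\theta')|\le1\quad\text{if $\theta'$ is within distance $4\sigma_i$ of $\theta$ or of some $\theta\pm\tau_a$}.\tag{3}$$

*Step 2: an upper bound on $y^i$.* Define $g^0=f$ and, for $i\ge1$,
$$g^i=f^{[\sigma_i+2\sigma_{i-1}]},\qquad d_i(\theta)=1-q(j_i(\theta)-2),\qquad e_i(\theta)=q(j_i(\theta)-1).$$
The first $i-1$ rounds move mass by at most $2\sigma_{i-1}$ in total. So, for $y=y^{i-1}$ and $\sigma=\sigma_i$, the last term of (1) is at most $(1+3\delta)g^i(\theta)$. If $\theta\in Z_{i,j}$, only the $\sigma_{i-1}$-window of $\theta$ contributes to this term. At time $\theta$ we thus have
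$$M^{i,j}y^{i-1}\le\begin{cases}y^{i-1}+4\delta f^{[3\sigma_{i-1}]}&\text{if }j\ge j_i(\theta),\\ y^{i-1}+(1+3\delta)g^i&\text{if }j=j_i(\theta)-1,\\ \delta y^{i-1}+(1+3\delta)g^i&\text{if }j\le j_i(\theta)-2.\end{cases}$$
Averaging over $j$ gives
$$y^i\le d_iy^{i-1}+e_ig^i+\delta\big(y^{i-1}+3g^i+4f^{[3\sigma_{i-1}]}\big).$$
By induction, $y^i\le x^i+r^i$, where $x^0=f$, $r^0=0$ and
$$x^i=d_ix^{i-1}+e_ig^i,\qquad r^i=(1+\delta)r^{i-1}+\delta\big(x^{i-1}+3g^i+4f^{[3\sigma_{i-1}]}\big).\tag{4}$$

*Step 3: the peak cost of $x^i$.* Fix a time $\theta$ and define the constants
$$\bar d_i=1-q(j_i(\theta)-3),\qquad\bar e_i=q(j_i(\theta)).$$
By (3), they bound $d_i$ and $e_i$ from above within distance $4\sigma_i$ of $\theta$ and of every $\theta-\tau_a$.

Let $\mu_0=1$ and $\mu_i=\bar d_i\mu_{i-1}+\bar e_i$. We have $\bar d_i+\bar e_i\ge1$, and $q(j)\le\alpha^3(q(j-3)+\alpha^{-R})$ for all $j$. Induction and the choice of $R$ give
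$$1\le\mu_i\le\alpha^3(1+i\alpha^{-R})\le\gamma.\tag{5}$$
Let $\bar x^0=f$ and $\bar x^i=\bar d_i\bar x^{i-1}+\bar e_ig^i$. This is a combination of $g^0,\dots,g^i$ whose coefficients sum to $\mu_i$ and are the same on all arcs. By Lemma 3, $c(\bar x^i,\theta)\le\gamma\,\mathrm{OPT}$. We show, for every arc $a$ and $J=[\theta-\tau_a,\theta)$, that
$$x^i_a(J)\le\gamma\,\bar x^i_a(J).\tag{6}$$

With the zones held fixed, both sides are linear in $f_a$. We may therefore assume that $f_a$ is a unit mass at one time $\theta'$. Then $x^i_a$ and $\bar x^i_a$ are supported on $I_i=[\theta'-2\sigma_i,\theta'+2\sigma_i]$. We use induction on $i$; the case $i=0$ is clear.

- If $I_i\cap J=\emptyset$, the left-hand side of (6) is zero.
- If $I_i\subseteq J$, then $\bar x^i_a(J)=\mu_i\ge1$. For all $i'\le i$, the functions $d_{i'}$ and $e_{i'}$ are bounded on $I_{i'}$ by the constants belonging to the time $\theta'$. By (5) for $\theta'$, the total mass of $x^i_a$ is at most $\gamma$.
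- Otherwise, $I_i$ contains $\theta$ or $\theta-\tau_a$. Then $d_i\le\bar d_i$ and $e_i\le\bar e_i$ on $I_i$, and (6) follows from the induction hypothesis.

Summing (6) over the arcs with weights $c_a$ gives $c^{\max}(x^i)\le\gamma^2\,\mathrm{OPT}$. By (4) and $\delta L\le1/2$,
$$c^{\max}(r^L)\le8\gamma^2\big((1+\delta)^L-1\big)\mathrm{OPT}\le16\delta L\gamma^2\,\mathrm{OPT}.$$

*Step 4: breakpoints.* Unrolling (4) gives $x^L=\sum_{i=0}^L\omega_ig^i$, where $\omega_i=e_i\prod_{i'>i}d_{i'}\le1$ and $e_0=1$. The function $\omega_i$ is constant on $\sigma_i$-windows. For $i<L$, it vanishes outside $Z_{i+1,R+1}$.

Obtain $x\le x^L$ by replacing each $g^i_a$ with $i\ge1$ by its minimum on each $\sigma_{i-1}$-window. The loss in $g^i$ comes only from the $\sigma_{i-1}$ outermost points at either end of its averaging interval. It is therefore bounded by a convolution of $f$ with a kernel of mass at most $\delta$. Hence $r=r^L+(x^L-x)$ has the required peak cost.

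For $i<L$, the $i$-th term of $x$ has $O(\delta^{-2})$ breakpoints per window of $Z_{i+1,R+1}$. The last term is supported on $[-2\sigma_L,3\sigma_L)$, since $\sigma_L\ge T$, and has $O(1/\delta)$ breakpoints. The window count from Step 1 completes the proof. ∎

### 5.2 Simplifying the remainder

The remainder $r$ is cheap, but it cannot be dropped, because the demand has to be met exactly.

**Lemma 9.** *Let $\varepsilon\in(0,1]$ and $\nu\in\mathbb N$ with $\beta=U2^{-\nu}\le1$. Let $x$ and $r$ be reservations such that $x+r$ is feasible and $x$ has $k$ breakpoints. Then there is a feasible reservation with at most $(k+1)\operatorname{poly}(N,\nu,1/\varepsilon)$ breakpoints and peak cost at most*
$$(1+\varepsilon)\Big(c^{\max}(x)+4\nu^2(L+1)\,c^{\max}(r)+(\nu+1)L\beta C\Big).$$

*Proof.* We may assume that $r\le U$. Put $\delta=\varepsilon/(2\nu L)$. For each scale $\sigma=2^1,\dots,2^L$ in turn, apply Lemma 5 a total of $\nu$ times as in Remark 6, with the breakpoints of $x$ as walls. All these diffusions fix $x$. Let $r^i$ be the image of $r^0=r$ after scale $2^i$. Since $(1+\delta)^{\nu L}\le1+\varepsilon$, the reservation $(1+\varepsilon)(x+r^L+\nu L\beta)$ is feasible.

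Let $H_i$ be the union of the at most $\nu\Lambda(k+1)$ exceptional windows at scale $2^i$. Set $b^0=r$. For $i\ge1$ and $\theta$ in a $2^i$-window $I$, set
$$b^i(\theta)=\nu\,r(I^+)/2^{i+1},$$
where $I^+$ extends $I$ by $\nu2^{i+1}$ on both sides.

The ranges of all diffusions up to and including scale $2^i$ sum to at most $\nu2^{i+1}$. In each step at this scale, the last term of (1) for the current image of $r$ is thus at most $b^i(\theta)/\nu$. Outside $H_i$, the product of the $\nu$ diagonal entries is at most $2^{-\nu}$. Since $r^{i-1}\le U$, we get $r^i\le\mathbf 1_{H_i}r^{i-1}+\beta+b^i$, and therefore
$$r^L\le b^L+\sum_{i=1}^L\mathbf 1_{H_i}b^{i-1}+L\beta.$$

Replace $r^L$ by this bound and restrict the reservation to $[0,T)$. There, $b^L$ is constant, and $\mathbf 1_{H_i}b^{i-1}$ has at most three breakpoints per window of $H_i$. Each $b^i$ is bounded by a convolution of $r$ with a kernel of mass at most $\nu(2\nu+2)\le4\nu^2$. Lemma 3 gives the stated peak cost. ∎

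*Proof of Theorem 7.* Choose $\nu=O(N+\log(1/\varepsilon))$ such that $\beta=U2^{-\nu}$ satisfies $(\nu+2)L\beta C\le\varepsilon/T$. Recall that $\varepsilon/T\le\varepsilon\,\mathrm{OPT}$. Apply Lemma 8 with $1/\delta=\lceil68\nu^2L(L+1)/\varepsilon\rceil$, so that $(1+\delta)^L\le1+\varepsilon$. Then apply Lemma 9 to $(1+\varepsilon)(x+L\beta)$ and $(1+\varepsilon)r$. The result has $(N/\varepsilon)^{O(R)}$ breakpoints, and its peak cost is at most
$$(1+\varepsilon)^2(\gamma^2+\varepsilon\gamma^2+\varepsilon)\,\mathrm{OPT}\le\alpha^6(1+\varepsilon)^6\,\mathrm{OPT}.\qquad∎$$

## 6 The approximation algorithm

The breakpoints in Theorem 7 depend on an optimal flow, so we do not know where they are. The next result shows that a bound on their number is enough.

**Theorem 10.** *Given $k\in\mathbb N$ and $\varepsilon\in(0,1]$, one can compute, in time polynomial in $N$, $k$ and $1/\varepsilon$, a flow over time of value $D$ whose peak cost is at most $(1+\varepsilon)\,c^{\max}(x)$ for every feasible reservation $x$ with at most $k$ breakpoints.*

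*Proof.* It suffices to achieve the factor $(1+\varepsilon)^4$, and we may assume that $1/\varepsilon$ is an integer. Let $\beta=\varepsilon/(TC)$. Fix a reservation $x$ as in the statement. Restrict it to $[0,T)$, truncate it at $U$, and round it up to multiples of $\beta$. The result $x^*$ is feasible, and $c^{\max}(x^*)\le(1+\varepsilon)c^{\max}(x)$ because $\mathrm{OPT}\ge1/T$.

We run the procedure below for all values $B=(1+\varepsilon)^i/T$ with $i\ge0$ and $B\le2(U+1)C$, and return the best flow found. For the analysis, consider a value with $c^{\max}(x^*)\le B\le(1+\varepsilon)c^{\max}(x^*)$.

A *block* is a reservation that equals $2^j\beta$ on one arc during one dyadic subinterval of $[0,2^L)$, and is zero elsewhere. Here $1\le2^j\le U/\beta+1$. Let $Q$ be the number of blocks; $\log Q$ is polynomially bounded. Splitting the pieces of $x^*$ into dyadic intervals and its values into binary digits shows that $x^*$ is the sum of a set $S$ of at most $k'=(k+1)\operatorname{poly}(N,1/\varepsilon)$ distinct blocks.

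Discard all blocks of peak cost greater than $B$. The blocks in $S$ remain, and so do all blocks of length one and height $\beta$.

*The procedure.* Give every remaining block $\varphi$ the weight $\lambda_\varphi=1/Q$, and put $\eta=\varepsilon/4$. Repeat the following with $y=\sum_\varphi\lambda_\varphi\varphi$.

1. If $c(y,\theta)>(1+\varepsilon)B$ for some $\theta$, put $z_\varphi=c(\varphi,\theta)/B$ and multiply each $\lambda_\varphi$ by $1-\eta z_\varphi$.
2. Otherwise, compute a maximum flow over time for the capacities $\min\{u,(1+\varepsilon)y\}$. If its value is at least $D$, scale it to value $D$ and stop.
3. If its value is less than $D$, compute a minimum cut. Let $X$ be the set of its arc copies on which $(1+\varepsilon)y<u$. Multiply each $\lambda_\varphi$ by $1+\eta z_\varphi$, where
$$z_\varphi=\min\Big\{1,\frac{\varphi(X)}{(1+\varepsilon)y(X)}\Big\}.$$

In step 3, the set $X$ is non-empty because the instance is feasible, so $y(X)>0$. A flow returned in step 2 has peak cost at most $(1+\varepsilon)^2B\le(1+\varepsilon)^4c^{\max}(x)$.

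*Number of iterations.* Consider
$$\Psi=\sum_\varphi\lambda_\varphi-\sum_{\varphi\in S}\ln\lambda_\varphi.$$
Initially $\Psi\le1+k'\ln Q$. Since $\lambda-\ln\lambda\ge\lambda/2$, we always have $\Psi\ge\frac12\sum_\varphi\lambda_\varphi\ge0$.

In step 1, we have $\sum_\varphi\lambda_\varphi z_\varphi>1+\varepsilon$ and $\sum_{\varphi\in S}z_\varphi\le1$. By concavity of the logarithm, $\Psi$ decreases by at least
$$\eta(1+\varepsilon)+\ln(1-\eta)\ge3\varepsilon^2/16.$$

In step 3, the cut has capacity less than $D$, whereas its capacity under $\min\{u,x^*\}$ is at least $D$. Its arc copies outside $X$ already have full capacity, so $x^*(X)>(1+\varepsilon)y(X)$. Hence $\sum_{\varphi\in S}z_\varphi\ge1$, while $\sum_\varphi\lambda_\varphi z_\varphi\le1/(1+\varepsilon)$. So $\Psi$ decreases by at least
$$\ln(1+\eta)-\eta/(1+\varepsilon)\ge3\varepsilon^2/32.$$

After each update, we round the weights to $O(\log(k'\ln Q/\varepsilon))$ significant bits. As $\sum_\varphi\lambda_\varphi\le2\Psi$, this precision can be chosen so that $\Psi$ changes by at most $\varepsilon^2/100$. The procedure therefore stops after at most $12(1+k'\ln Q)/\varepsilon^2$ updates. We abort any run that exceeds this bound. All weights keep polynomial encoding length.

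*Implementation.* We maintain a partition of $[0,2^L)$ into dyadic intervals, called cells, starting with a single cell. The invariant is that the weight of a block inside a cell depends only on the cell and on the block's arc, length and height. Every other block has an interval that strictly contains a cell. There are fewer such intervals than cells, and we store their weights individually.

It follows that $y$ is constant on each cell and can be computed explicitly. The function $c(y,\cdot)$ is linear between the cell boundaries and their translates by the transit times, so step 1 is easy to check. Theorem 1 and Remark 2 implement steps 2 and 3.

An update involves one interval per arc, namely $[\theta-\tau_a,\theta)$ or the interval of the cut. Before updating, we refine the partition so that the ends of these intervals become cell boundaries. This adds $O(mL)$ cells. On each arc, $X$ is then a union of cells, and both kinds of update preserve the invariant. Thus the number of cells and the running time are polynomial. ∎

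**Theorem 11.** *Consider MPCF with fractional flow rates and free storage, on an arbitrary network.*

1. *For $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximation can be computed in time $(N/\varepsilon)^{O(\varepsilon^{-1}\log(L/\varepsilon))}$.*
2. *For $\rho\ge2$, a $\rho$-approximation can be computed in time $N^{O(1+\log L/\log\rho)}$. In particular, for every fixed $\eta>0$, the ratio $\max\{2,L^\eta\}$ is achievable in polynomial time.*

*In both cases, the flow has value $D$ and respects the capacities and the horizon $T$.*

*Proof.* Run the algorithm of Theorem 10 with $k$ equal to the bound from Theorem 7. It achieves the ratio $\alpha^6(1+\varepsilon)^7$ in time $(N/\varepsilon)^{O(R)}$.

For the first statement, take $\alpha=1+\varepsilon$ and divide $\varepsilon$ by a suitable constant. For the second, take $\alpha=\rho^{1/12}$ and $\varepsilon=1/25$. The ratio is then at most $\sqrt{2\rho}\le\rho$, and $R=O(1+\log L/\log\rho)$. ∎

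## 7 Conclusion and outlook

For fractional flows with free storage, every instance of MPCF has a nearly optimal reservation with quasi-polynomially many breakpoints. A nearly optimal flow can be found in quasi-polynomial time without relaxing any constraint. Unless $\mathrm{FPT}=\mathrm W[1]$, polynomial time does not suffice for any constant ratio. By Theorem 11, this hardness cannot be strengthened to NP-hardness unless all of NP has quasi-polynomial algorithms.

The precise trade-off between ratio and running time remains open, since the Ramsey argument gives a much weaker bound than the exponent $\log\log T$ of the algorithm. Our positive results also use storage, both for the monotonicity of potentials and in Theorem 1. Whether an approximation scheme exists when waiting is forbidden or charged is a natural next question.

## References

[1] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

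[2] M. Anapolska, E. Ahrens, C. Büsing, F. Engelhardt, T. Gersing, C. Mathwieser, S. Schmitz, and S. Wrede. Minimum-peak-cost flows over time. arXiv:2507.09688, 2025.

[3] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

[4] S. Chawla and K. Sheridan. Brief announcement: A special case of maximum flow over time with network changes. arXiv:2605.00277, 2026.

[5] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[6] D. Dressler and M. Skutella. An FPTAS for flows over time with aggregate arc capacities. In *WAOA*, 2010.

[7] L. Fleischer and M. Skutella. Minimum cost flows over time without intermediate storage. In *SODA*, pages 66–75, 2003.

[8] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36(6):1600–1630, 2007.

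[9] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6(3):419–433, 1958.

[10] B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25(1):36–62, 2000.

[11] B. Klinz and G. J. Woeginger. Minimum-cost dynamic flows: The series-parallel case. *Networks*, 43(3):153–162, 2004.

[12] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13(4):441–454, 1993.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[14] V. Melkonian. Flows in dynamic networks with aggregate arc capacities. *Information Processing Letters*, 101(1):30–35, 2007.

[15] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
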